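# Exact draws from the oracle posterior of actions: a sampling rule and its cost in observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a prior on actions and a loss with values in $[0,1]$, the oracle posterior at level $\beta\ge1$ reweights the prior by $e^{-\beta R}$, where $R$ is the true risk. Although $R$ is unknown, we show that an action with exactly this law can be drawn from a sequentially observed i.i.d. sample. The expected number of observations is $O(\beta^2)$ for every action space, prior and data distribution, and this order is optimal in the worst case. No uniform convergence or prior mass condition is needed.

The same rule adapts to the distribution. Its expected cost is $O(\beta^2\omega+\beta^{4/3})$, where $\omega$ measures the covariance between the centered losses of two independent oracle draws. Conversely, wherever the oracle posterior has an atom of mass at least $a$, every exact sampler needs at least $c_a\beta^2\omega-\beta$ observations on average. For linear classifiers in a Gaussian probit model of dimension at most $c\beta$, the cost is $O(\beta^{3/2})$ uniformly in the dimension. With a fixed sample size $n$, the best worst-case total variation error decays exponentially in $n/\beta^2$, and for $\beta\ge8$ no faster. Only observations are counted, not computation.

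Key words: classification, oracle posterior, Gibbs posterior, exact sampling, Bernoulli factory, sample complexity, risk

## 1 Introduction

In a classification problem we observe $W=(Y,X)$ and predict the label $Y\in\{0,1\}$ by a rule $C(X,\theta)$. The action $\theta$ incurs the loss $\rho(W,\theta)=|Y-C(X,\theta)|$. Its risk $R(\theta)=E_P\rho(W,\theta)$ depends on the unknown distribution $P$ of $W$.

Liao and Jiang (2011) ask what kinds of actions keep the risk below a tolerance $r_0$. They build an empirical likelihood (EL) posterior for the pair $(\theta,r)$ and generate actions from it conditionally on $r\le r_0$. Under uniform convergence and a prior mass condition, this posterior concentrates on the curve $r=R(\theta)$. They use the draws to compare sets of actions and to select variables. These uses involve the whole law of the draws, so a bound on their risk does not settle whether the answers are right.

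A decision maker who knew the curve would condition her prior $\pi$ on the event $R(\theta)\le r_0$. If the tolerance has an independent exponential prior with rate $\beta$, the resulting law of $\theta$ is the *oracle posterior*

$$\pi_\beta^P(d\theta)=\frac{e^{-\beta R(\theta)}\,\pi(d\theta)}{\int e^{-\beta R(\theta')}\,\pi(d\theta')}. \tag{1.1}$$

This paper asks two questions. (i) Can an action with the law (1.1) be generated from finitely many observations? (ii) How many observations does that take? We answer them with a sampling rule that has three features.

A. It is exact. For every $P$, the law of the selected action, over the data and the randomization, is (1.1). An action gains nothing from its chance of looking good on a particular sample.

B. It needs no condition on the size of the action space or on the prior. For every loss in $[0,1]$ and every $\beta\ge1$, it uses at most $C\beta^2$ observations on average.

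C. Its cost adapts to $P$ through the *overlap* of two oracle draws, which is the covariance of their centered losses. When the oracle posterior has an atom of mass bounded below, this cost is optimal up to a constant factor and an additive $O(\beta^{4/3})$. The comparison includes exact samplers designed for that particular $P$.

Section 2 constructs the rule and relates these features to earlier work. Section 3 states the main results. Section 4 treats other weights on the risk, including a smooth threshold at a chosen $r_0$. Section 5 works out two examples, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Sampling from the Oracle Posterior

### 2.1 Construction of the sampler

Observations and actions lie in standard Borel spaces, $\rho$ is any jointly measurable loss with values in $[0,1]$, and $\beta\ge1$. We write $\pi_\beta$ for (1.1) when $P$ is understood. The positive constants $c,C$ are absolute unless stated otherwise.

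A *sampler* reads i.i.d. observations $W_1,W_2,\dots$ up to a randomized stopping time $N$ and returns an action $\hat\theta$. It knows $\rho$, $\pi$ and $\beta$. It is *exact* if, under every $P$, we have $N<\infty$ almost surely and $\hat\theta\sim\pi^P_\beta$.

For $\lambda\ge10\beta$ put $\eta=\beta/\lambda$, and for $t,\Delta\in[-1,1]$ define

$$z(t)=1-\eta t-4\eta^4t^2,\qquad F(t)=\frac1{z(t)},\qquad f(t;\Delta)=F(t)+F'(t)(\Delta-t).$$

Thus $f(t;\cdot)$ is the tangent line at $t$ of the convex function $F$. It is positive on $[-1,1]$. For a finite unordered sample $D=\{w_1,\dots,w_n\}$, let

$$L_\lambda(\theta;D)=\left[\max_{t\in[-1,1]^n}\int\prod_{i=1}^n f\big(t_i;\ \rho(w_i,\theta)-\rho(w_i,\theta')\big)\,\pi(d\theta')\right]^{-1}. \tag{2.1}$$

To motivate (2.1), write the oracle density as $[\int e^{\beta(R(\theta)-R(\theta'))}\pi(d\theta')]^{-1}$. On a sample of Poisson$(\lambda)$ size, the product $\prod_i\{1-\eta(\rho(W_i,\theta)-\rho(W_i,\theta'))\}$ is unbiased for $e^{-\beta(R(\theta)-R(\theta'))}$. Its factors are those of an EL for a difference of risks, with the multiplier held fixed. Formula (2.1) replaces the reciprocal of each factor by a tangent line. The small term $4\eta^4t^2$ keeps the total mass of $L_\lambda$ at most one.

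**The basic rule.** Let $\lambda_k=10\beta\,2^k$ for $k\ge0$, and let $\nu(\cdot)$ be a unit Poisson process independent of the data. Let $D_k$ be the unordered sample of the first $\nu(\lambda_k)$ observations, and put $L_k=L_{\lambda_k}(\cdot\,;D_k)$. For $k\ge1$, let $\bar L_k$ be the average of $L_{\lambda_{k-1}}(\cdot\,;S)$ over all $2^{|D_k|}$ subsamples $S$ of $D_k$. Put $\bar L_0=0$. On reaching stage $k$, stop with probability

$$\frac{\int(L_k-\bar L_k)\,d\pi}{1-\int\bar L_k\,d\pi}, \tag{2.2}$$

and in that case draw $\hat\theta$ from the law proportional to $(L_k-\bar L_k)\,d\pi$. Lemmas A.2 and A.3 show that these are valid instructions. The value given to $0/0$ is immaterial.

**The centered rule.** First compute the empirical risk $\hat R_0$ on $\lceil\beta\rceil$ observations. Then run the basic rule on fresh data, with loss $(1+\rho-\hat R_0)/2$, level $2\beta$, and prior proportional to $e^{-\beta\hat R_0}d\pi$. This modified problem has the same oracle posterior as the original one.

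### 2.2 Three features of the sampler

#### 2.2.1 Exactness

Producing an exact draw from a function of an unknown distribution is the Bernoulli factory problem of Keane and O'Brien (1994). The stopping mechanism (2.2) comes from Nacu and Peres (2005) and its reverse martingale formulation by Łatuszyński et al. (2011). The Poisson product is also standard; see Beskos et al. (2006). The new part of the construction is the density (2.1).

The closest earlier result is the exponential Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh (2021). It samples exponential weights on $K$ unknown means exactly, with an expected number of coin flips polynomial in $K$ and $\beta$. One of our observations corresponds to one flip of every coin. Theorem 3.1 therefore gives $O(K\beta^2)$ flips in their setting, and $O(\beta^2)$ observations in ours, even for infinitely many actions. Paes Leme and Niazadeh (2026) give combinatorial factories with polynomial cost. Li and Liu (2026) study the exact reproduction of one experiment by sequential sampling from another.

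#### 2.2.2 Arbitrary action spaces

The measure (1.1) is the distribution-dependent Gibbs measure that Catoni (2007) uses as an analytical device. Replacing $R$ by the empirical risk gives the Gibbs posterior (Jiang and Tanner 2008), whose draws generally do not have the law (1.1). For Lipschitz convex losses with a strongly convex regularizer, Gopi, Lee and Liu (2022) sample such measures approximately with few evaluations of the loss. We assume no geometry on the actions.

Reproducing the oracle law asks for more than finding one good action. With $K$ actions, an excess risk of $\epsilon$ may require $\beta$ of order $(\log K)/\epsilon$. Our worst-case cost is then larger by a factor $\log K$ than that of empirical risk minimization.

#### 2.2.3 The role of the overlap

Lower bounds for factories often come from the sequential Cramér–Rao inequality (Wolfowitz 1947; Mendo 2019). Here that inequality sees only the largest eigenvalue of a covariance operator, and Section 5.2 shows that it can be far too small.

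Our stronger lower bound combines the second moment method for mixtures (Ingster and Suslina 2003) with reverse hypercontractivity (Mossel, Oleszkiewicz and Sen 2013). Liu, van Handel and Verdú (2020) used the latter to prove converses in information theory. The notion of overlap and the leave-one-out fixed point in Lemma A.3 are borrowed from the cavity method (Mézard, Parisi and Virasoro 1987).

## 3 Main Results

Let $\bar\rho(w)=\int\rho(w,\theta)\,\pi_\beta(d\theta)$, and define the overlap

$$O(\theta,\theta')=\operatorname{Cov}_P\big(\rho(W,\theta)-\bar\rho(W),\ \rho(W,\theta')-\bar\rho(W)\big).$$

For a random variable $U$, let $\|U\|=\inf\{s>0:Ee^{|U|/s}\le2\}$ be its subexponential norm. Conditional expectation does not increase this norm. By Jensen's inequality,

$$Ee^{|U|/s}\le2^A\ \text{ with }A\ge1\quad\Longrightarrow\quad\|U\|\le As. \tag{3.1}$$

With $\theta,\theta'$ independent draws from $\pi_\beta$, set

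$$\omega=\|O(\theta,\theta')\|,\qquad v=\|O(\theta,\theta)\|.$$

Since $2|O(\theta,\theta')|\le O(\theta,\theta)+O(\theta',\theta')\le2$, we have $\omega\le v\le2$. Both quantities depend on $P$, and the sampler is given neither.

**Theorem 3.1.** *For every action space, prior, loss in $[0,1]$ and $\beta\ge1$, the centered rule is exact. Under every $P$,*

$$E_PN\le C\left\{\beta+\beta^2\omega+(\beta^4v)^{1/3}\right\}. \tag{3.2}$$

*In particular, $E_PN$ is bounded by a constant multiple of each of $\beta^2$, $\ \beta+\beta^2v$, and $\beta^{4/3}+\beta^2\omega$.*

Proof. Given in Appendix A.1.

The next theorem applies to all exact samplers, at each $P$ separately. Let $\sigma^2$ be the largest eigenvalue of the kernel $O$ on $L^2(\pi_\beta)$.

**Theorem 3.2.** *Consider any exact sampler and any $P$.*

*(i) $E_PN\ge\beta^2\sigma^2$.*

*(ii) If $\pi_\beta^P$ has an atom of mass at least $a>0$, then $E_PN\ge c_a\beta^2\omega-\beta$, where $c_a>0$ depends only on $a$.*

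Proof. Given in Appendix A.2.

Part (i) is the sequential Cramér–Rao bound. For the two constant classifiers, a uniform prior and a fair label, it gives $E_PN\ge\beta^2/4$. So the worst-case order $\beta^2$ is correct. Part (ii) gives optimality at individual distributions.

**Corollary 3.1.** *Let $N^*(P)$ be the infimum of $E_PN$ over all exact samplers. If $\pi^P_\beta$ has an atom of mass at least $a$, the centered rule satisfies*

$$E_PN\le C_a\{N^*(P)+\beta^{4/3}\}.$$

*If also $v\le B\omega$, then $\beta^{4/3}$ can be replaced by $\beta$, with a constant depending on $a$ and $B$.*

Proof. Combine the two theorems. For the last claim use $(\beta^4v)^{1/3}\le\beta+\beta^2v$. Q.E.D.

Every problem can be given an atom without much change in $\omega$. Add the randomized action with loss $\bar\rho$, and choose its prior weight so that its oracle probability under $P$ is $1/2$. The overlap is unchanged with probability $1/4$ and is zero otherwise. By (3.1), the new value of $\omega$ lies between one third of the old value and the old value.

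Because the law of $\hat\theta$ is known exactly, its risk can be controlled without any empirical process argument.

**Corollary 3.2.** *For every $P$, every $s\ge0$ and every $r_0$ with $\pi(R\le r_0)>0$,*

$$\Pr\{R(\hat\theta)>r_0+s\}\le e^{-\beta s}/\pi(R\le r_0).$$

*In the classification problem, suppose further that $\theta^*$ minimizes $R$, and write $\mathcal E=R-R(\theta^*)$. Assume that for some $B>0$, $\alpha\in(0,1]$ and $d\ge1$:*

*(i) $P\{C(X,\theta)\ne C(X,\theta^*)\}\le B\,\mathcal E(\theta)^\alpha$ for all $\theta$;*

*(ii) $\pi(\mathcal E\le2s)\le2^d\,\pi(\mathcal E\le s)$ for all $s>0$.*

*Then the centered rule has $E\,\mathcal E(\hat\theta)\le2d/\beta$ and $E_PN\le C(\beta+Bd^\alpha\beta^{2-\alpha})$.*

Proof. The first inequality is immediate from (1.1). By (ii),

$$\int e^{-\beta\mathcal E/2}d\pi=\int_0^\infty\pi(\mathcal E\le2s/\beta)\,e^{-s}ds\le2^d\int e^{-\beta\mathcal E}d\pi .$$

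Hence (3.1) gives $\|\mathcal E\|\le s_0:=2d/\beta$ under $\pi_\beta$, which bounds the mean. Since $\mathcal E^\alpha\le s_0^\alpha(1+\mathcal E/s_0)$, we have $\|\mathcal E^\alpha\|\le3s_0^\alpha$. By (i), $O(\theta,\theta)\le2B\mathcal E(\theta)^\alpha+2B\int\mathcal E^\alpha d\pi_\beta$. Thus $v\le12Bs_0^\alpha$, and Theorem 3.1 applies. Q.E.D.

For fixed $B$ and $d$, an expected sample size $n$ therefore gives excess risk $O(n^{-1/(2-\alpha)})$. This is the usual parametric rate under the margin condition of Tsybakov (2004).

When the sample size must be fixed in advance, the error can still be made exponentially small.

**Theorem 3.3.** *For every action space, prior, loss in $[0,1]$, $\beta\ge1$ and $n$, there is a sampler with $N\le n$ whose output law is within $3e^{-cn/\beta^2}$ of $\pi_\beta^P$ in total variation, for every $P$.*

*For the two constant classifiers with a uniform prior and $\beta\ge8$, every sampler with $N\le n$ has total variation error at least $ce^{-Cn/\beta^2}$ for some $P$.*

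Proof. Given in Appendix A.3.

## 4 More General Weights on the Risk

The results above cover any bounded cost matrix after rescaling. One may also want a weight that treats all risks well below $r_0$ alike.

The indicator of $R\le r_0$ cannot be used in general. The output laws of a sampler under two equivalent distributions are equivalent, whereas the set $\{R\le r_0\}$ moves with $P$. A smooth threshold such as

$$\psi(r)=\frac1{1+e^{\beta(r-r_0)}}$$

can be used, at the same worst-case cost as (1.1).

**Theorem 4.1.** *Let $\beta\ge1$, and let $\psi\in C^4[0,1]$ be positive with $|(\log\psi)^{(j)}|\le\beta^j$ for $j=1,\dots,4$. For every action space, prior and loss in $[0,1]$, there is a sampler whose output law is exactly proportional to $\psi(R(\theta))\,\pi(d\theta)$ under every $P$. Its sample size has a law free of $P$, with $EN\le C\beta^2$.*

Proof. Given in Appendix A.4.

This sampler uses a bias correction in the spirit of Holtz, Nazarov and Peres (2011). Unlike the centered rule, it does not adapt to $P$.

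## 5 Two Examples

### 5.1 Linear classifiers

We take a multivariate version of the design simulated by Liao and Jiang (2011). Let $d\ge2$, $X\sim N(0,I_d)$ and $Y=I(X_1+\epsilon>0)$, where $\epsilon$ is an independent centered normal variable with a fixed positive variance. Let $C(X,\theta)=I(X^T\theta>0)$, with $\pi$ uniform on the unit sphere. Constants in this subsection may depend on the noise variance.

**Corollary 5.1.** *If $d\le c\beta$, the centered rule has $E_PN\le C\beta^{3/2}$, with constants free of $d$. For each fixed $d$ and all large $\beta$, every exact sampler has $E_PN\ge c_d\beta^{3/2}$.*

Proof. Let $\vartheta$ be the angle between $\theta$ and the first basis vector. Let $\varrho\in(0,1)$ be the correlation of $X_1$ and $X_1+\epsilon$. Then $R$ is a constant multiple of $\arccos(\varrho\cos\vartheta)$. The Hessian of this function on the sphere has radial and tangential eigenvalues

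$$\frac{\varrho(1-\varrho^2)\cos\vartheta}{(1-\varrho^2\cos^2\vartheta)^{3/2}}\qquad\text{and}\qquad\frac{\varrho\cos\vartheta}{(1-\varrho^2\cos^2\vartheta)^{1/2}}.$$

Both are bounded below on the convex cap $\{\cos\vartheta\ge1/2\}$. By the criterion of Bakry and Émery (1985), under $\pi_\beta$ restricted to the cap, a 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-c\beta s^2}$.

The smaller cap $\{\cos\vartheta\ge3/4\}$ has prior mass at least $e^{-Cd}$. So $\pi_\beta(\cos\vartheta<1/2)\le e^{-c\beta}$ when $d/\beta$ is small. Since the sphere has bounded diameter, 1-Lipschitz functions are sub-Gaussian at scale $C\beta^{-1/2}$ under $\pi_\beta$ itself. By conditioning, the same holds for functions of two independent draws that are 1-Lipschitz in each.

Put $S(\theta,\theta')=\operatorname{Var}_P\{\rho(W,\theta)-\rho(W,\theta')\}$. This equals a constant multiple of the angle between $\theta$ and $\theta'$, minus $(R(\theta)-R(\theta'))^2$. It is Lipschitz in each argument, so $\|S-ES\|\le C\beta^{-1/2}$. Also

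$$-2O=S-E(S\mid\theta)-E(S\mid\theta')+ES .$$

Hence $\omega\le C\beta^{-1/2}$, and Theorem 3.1 gives the upper bound.

For the lower bound take $h(W)=(2Y-1)\operatorname{sign}(X_2)\,I(|X_1|\le\beta^{-1/2})$. It has mean zero, and $E_Ph^2\le\beta^{-1/2}$. Let

$$U(\theta)=E_P[h(W)\rho(W,\theta)]=-E\big[\operatorname{sign}(X_2)\,C(X,\theta)\,I(|X_1|\le\beta^{-1/2})\big].$$

By Laplace's method, $\sqrt\beta\,(\theta_2,\dots,\theta_d)$ converges under $\pi_\beta$ to a nondegenerate normal vector $u$. The bounded variable $\sqrt\beta\,U$ then converges in law to a nonzero multiple of

$$\int_{-1}^1E\Big[\operatorname{sign}(X_2)\,I\Big(s+\sum_{j\ge2}u_jX_j>0\Big)\,\Big|\,u\Big]ds .$$

This integral has the sign of $u_2$, so it is not constant. Thus $\sigma^2\ge\operatorname{Var}(U)/E_Ph^2\ge c_d\beta^{-1/2}$, and Theorem 3.2(i) applies. Q.E.D.

### 5.2 Unrestricted classifiers

Let $X$ be uniform on $d$ points, and let $Y$ be an independent fair label. Spread half of the prior uniformly over all $2^d$ classifiers. Give the other half to the action that guesses at random, whose loss is identically $1/2$. All risks are equal, so $\pi_\beta^P=\pi$ has an atom of mass $1/2$.

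Two classifiers with sign vectors $s,s'$ have overlap $(4d)^{-1}\sum_js_js_j'$. Therefore

$$\sigma^2\asymp d^{-1},\qquad\omega\asymp d^{-1/2},\qquad v\asymp1 .$$

For large $\beta$ and $d\le\beta^{4/3}$, Theorems 3.1 and 3.2(ii) give

$$N^*(P)\asymp\beta^2/\sqrt d .$$

The Cramér–Rao bound $\beta^2\sigma^2$ is too small by a factor of order $\sqrt d$. The variance bound $\beta^2v$ is too large by the same order.

## 6 Conclusion

For a bounded loss, the oracle posterior can be sampled exactly from finitely many observations, whatever the action space and the prior. The worst-case cost has order $\beta^2$. At a given distribution the cost is controlled by the overlap of two oracle draws, and this control is necessary when the oracle posterior has a substantial atom.

Three limitations remain. We do not know whether the term $(\beta^4v)^{1/3}$ in (3.2) can be removed. Without an atom, our lower bound is only $\beta^2\sigma^2$. Finally, (2.1) involves a maximization and an integral over the actions, and we make no claim about the time needed to compute them.

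## A Appendix

### A.1 Proof of Theorem 3.1

For $\eta\le1/10$ and $|t|\le1$, put $b(t)=F'(t)/F(t)=(\eta+8\eta^4t)/z(t)$. Direct calculation, using $F''=(2z'^2+8\eta^4z)/z^3$, gives

$$0.899\le z\le1.1,\qquad0<b\le1.2\eta,\qquad|b(t)-\eta|\le1.25\eta^2|t|,\qquad\eta^2\le F''\le3\eta^2. \tag{A.1}$$

In particular, $f(t;\Delta)=F(t)\{1+b(t)(\Delta-t)\}$ is positive. For a sample of Poisson$(\lambda)$ size and a bounded function $g$, we use the identity

$$E\prod_ig(W_i)=\exp\{\lambda E_P(g-1)\}. \tag{A.2}$$

**Lemma A.1.** *Suppose that $0\le\bar L_k\le L_k$ and $\int L_k\,d\pi\le1$ for all samples and all $k$. Then the rule (2.2) satisfies*

$$\Pr\{\text{stop by stage }k,\ \hat\theta\in A\mid D_k\}=\int_AL_k\,d\pi .$$

Proof. The case $k=0$ is the definition. Given $D_k$, the sample $D_{k-1}$ is a uniformly chosen subsample, so $\bar L_k=E(L_{k-1}\mid D_k)$. The history through stage $k-1$ is conditionally independent of $D_k$ given $D_{k-1}$.

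By induction, the conditional probability given $D_k$ of stopping earlier with output in $A$ is $\int_A\bar L_k\,d\pi$. Stage $k$ is reached with conditional probability $1-\int\bar L_k\,d\pi$, and so contributes $\int_A(L_k-\bar L_k)\,d\pi$. Q.E.D.

**Lemma A.2.** *For every sample and every $k$, $\bar L_k\le L_k$.*

Proof. Fix $\theta$ and $D$. Let $J(t)$ be the integral in (2.1), let $t$ be a maximizer, and put $G(D)=J(t)=1/L_\lambda(\theta;D)$. Let $J_{-i}$ be the same integral with the $i$th factor omitted. Let $\bar\Delta_i$ be the mean of $\rho(w_i,\theta)-\rho(w_i,\theta')$ under the probability measure proportional to the integrand of $J_{-i}$ times $\pi$.

Since $f$ is affine in its second argument, $J(t)=J_{-i}\,f(t_i;\bar\Delta_i)$. Strict convexity of $F$ forces $t_i=\bar\Delta_i$. Hence

$$G(D)=J_{-i}F(t_i)\le G(D\setminus w_i)\,F(t_i). \tag{A.3}$$

As a function of $\eta$, $G$ is Lipschitz. Wherever it is differentiable, its derivative equals that of $J$ with the maximizer held fixed. The product rule and $t_i=\bar\Delta_i$ then give

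$$\eta\,\partial_\eta\log G=\sum_i\eta\,\partial_\eta\log F(t_i)=\sum_i(\eta t_i+16\eta^4t_i^2)F(t_i)\ge\sum_i\{F(t_i)-1\}.$$

Since $\eta=\beta/\lambda$, this and (A.3) imply that, for almost every $\lambda$,

$$\lambda\,\partial_\lambda L_\lambda(\theta;D)\ge\sum_i\{L_\lambda(\theta;D\setminus w_i)-L_\lambda(\theta;D)\}. \tag{A.4}$$

Now fix $D$. For $\lambda\in[\lambda_{k-1},\lambda_k]$, let $S_\lambda$ retain each point of $D$ independently with probability $\lambda/\lambda_k$. Differentiating the finite sum that defines the expectation gives

$$\lambda\frac d{d\lambda}EL_\lambda(\theta;S_\lambda)=E\Big[\lambda(\partial_\lambda L_\lambda)(\theta;S_\lambda)+\sum_{w\in S_\lambda}\{L_\lambda(\theta;S_\lambda)-L_\lambda(\theta;S_\lambda\setminus w)\}\Big].$$

The right side is nonnegative by (A.4). Integrating from $\lambda_{k-1}$ to $\lambda_k$ proves the lemma. Q.E.D.

**Lemma A.3.** *For every $D$ and $\lambda\ge10\beta$, $\int L_\lambda(\theta;D)\,\pi(d\theta)\le1$.*

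Proof. For $m\in[0,1]^n$ write $x_i(\theta)=\rho(w_i,\theta)-m_i$, and let

$$q(d\theta)=Z^{-1}\prod_i\{1-\eta x_i(\theta)\}\,\pi(d\theta)$$

be a probability measure. Let $q_{-i}$ be the normalized measure with the $i$th factor omitted. The map $m\mapsto\big(\int\rho(w_i,\cdot)\,dq_{-i}\big)_i$ is continuous from $[0,1]^n$ to itself. By Brouwer's theorem we may take $m$ to be a fixed point. Then

$$\int\frac{x_i}{1-\eta x_i}\,dq=0\qquad\text{for every }i. \tag{A.5}$$

Fix $\theta$ and choose $t_i=x_i(\theta)$ in (2.1). The $i$th factor becomes

$$F(t_i)\,\{1-\eta x_i(\theta')\}\,\{1-u_i(\theta')\},\qquad u_i=\{b(t_i)-\eta\}\frac{x_i}{1-\eta x_i}.$$

By (A.5), $\int u_i\,dq=0$. By (A.1), $u_i^2\le2\eta^4t_i^2$. Jensen's inequality and the bound $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$ give

$$\frac1{L_\lambda(\theta;D)}\ge Z\prod_iF(t_i)\,e^{-2\eta^4t_i^2}\ge\frac Z{\prod_i(1-\eta t_i)}.$$

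The last step uses $(1-\eta t)F(t)=\{1-4\eta^4t^2/(1-\eta t)\}^{-1}\ge e^{3\eta^4t^2}$. Thus $L_\lambda\le dq/d\pi$. Q.E.D.

The next lemma bounds the expectation of $L_\lambda$ from below. Write $p=d\pi_\beta/d\pi$, $x_\theta(w)=\rho(w,\theta)-\bar\rho(w)$ and $\tilde O(\theta,\theta')=E_P[x_\theta x_{\theta'}]$. Define

$$\Xi=\frac{50\beta^2}\lambda\,\tilde O(\theta',\theta'')+\frac{8\beta^4}{\lambda^3}\left\{\tilde O(\theta,\theta)-\tilde O(\theta,\theta')-\tilde O(\theta,\theta'')\right\}.$$

**Lemma A.4.** *If $D$ is a sample from $P$ of Poisson$(\lambda)$ size, with $\lambda\ge10\beta$, then*

$$EL_\lambda(\theta;D)\ge p(\theta)\left[\iint e^{\Xi}\,\pi_\beta(d\theta')\,\pi_\beta(d\theta'')\right]^{-1/2}.$$

Proof. We first bound all the tangent lines at once. Fix $t_0\in[-1,1]$, put $b_0=b(t_0)$, and define $\kappa$ by

$$z(t_0)(b_0^2+\kappa\eta^2)=50\eta^2 .$$

By (A.1), $\kappa\ge40$. For any $t\in[-1,1]$, write $z(t_0)f(t;t_0+y)=A+By$ and $\delta=|t-t_0|\le2$. The bounds on $F''$ give

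$$0.4\eta^2\delta^2\le1-A\le1.7\eta^2\delta^2,\qquad|B-b_0|\le3.3\eta^2\delta .$$

Hence $0<A\le1$ and $|B-Ab_0|\le4\eta^2\delta$. It follows that $A^2+(B-Ab_0)^2/(\kappa\eta^2)\le1$. So there is a vector $e\in\mathbb R^2$ of length at most one, not depending on $y$, with

$$z(t_0)f(t;t_0+y)=\langle e,\phi(y)\rangle,\qquad\phi(y)=(1+b_0y,\ \sqrt\kappa\,\eta y). \tag{A.6}$$

The map $\phi$ depends on $t_0$ but not on $t$.

Apply (A.6) to the $i$th factor in (2.1), with $t_0=x_\theta(W_i)$ and $y=-x_{\theta'}(W_i)$. Put $V=\prod_iz(x_\theta(W_i))$. Then $V$ times the integral in (2.1) is the inner product of $\bigotimes_ie_i$ with $\int\bigotimes_i\phi_i(-x_{\theta'}(W_i))\,\pi(d\theta')$. By the Cauchy–Schwarz inequality, uniformly in $t$,

$$L_\lambda(\theta;D)\ge VH^{-1/2},\qquad H=\iint\prod_ik(W_i;\theta',\theta'')\,\pi(d\theta')\,\pi(d\theta''),$$

where $k=\langle\phi(-x_{\theta'}),\phi(-x_{\theta''})\rangle$. The choice of $\kappa$ gives

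$$z(x_\theta)(k-1)=-(\eta+8\eta^4x_\theta)(x_{\theta'}+x_{\theta''})+50\eta^2x_{\theta'}x_{\theta''}.$$

Let $\bar R=E_P\bar\rho$ and $Z_\beta=\int e^{-\beta(R-\bar R)}d\pi$. By (A.2),

$$EV=\exp\{-\beta(R(\theta)-\bar R)-4\lambda\eta^4\tilde O(\theta,\theta)\},$$

$$\frac{E[VH]}{EV}=Z_\beta^2\iint\exp\Big\{50\lambda\eta^2\tilde O(\theta',\theta'')-8\lambda\eta^4\big(\tilde O(\theta,\theta')+\tilde O(\theta,\theta'')\big)\Big\}\,d\pi_\beta\,d\pi_\beta .$$

Jensen's inequality under the weight $V/EV$ gives $E[VH^{-1/2}]\ge EV\,(E[VH]/EV)^{-1/2}$. Substituting the two displays proves the lemma. Q.E.D.

**Proof of Theorem 3.1**

*Exactness.* Lemmas A.2 and A.3 verify the assumptions of Lemma A.1. Since $|\tilde O|\le1$, the variable $\Xi$ tends to zero uniformly as $\lambda\to\infty$. Lemmas A.1 and A.4 give

$$\Pr\{N<\infty,\ \hat\theta\in A\}\ge\pi_\beta(A)$$

for every measurable $A$. The right side is a probability measure, so equality holds. The basic rule is therefore exact. Conditioning on the pilot shows that the centered rule is exact too.

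*Cost of the basic rule.* Define $\tilde\omega$ and $\tilde v$ like $\omega$ and $v$, with $\tilde O$ in place of $O$. Let $\epsilon_k$ be the probability of continuing beyond stage $k$, and take $\lambda=\lambda_k$. Integrating Lemma A.4 and applying Jensen's inequality gives

$$\epsilon_k\le1-(Ee^\Xi)^{-1/2}\le\tfrac12\log Ee^\Xi,$$

where $\theta,\theta',\theta''$ are now independent draws from $\pi_\beta$.

Write $\Xi=\Xi_1+\Xi_2$, with $\Xi_2=8\beta^4\lambda^{-3}\tilde O(\theta,\theta)$. Since $\int x_\theta\,d\pi_\beta=0$, we have $E\Xi_1=0$. Moreover,

$$\|2\Xi_1\|\le s_1:=102\beta^2\tilde\omega/\lambda,\qquad\|2\Xi_2\|\le s_2:=16\beta^4\tilde v/\lambda^3 .$$

If $\|U\|\le s\le1$, the exponential series gives $Ee^U\le1+EU+s^2$, and Jensen's inequality gives $Ee^U\le2^s$. By the Cauchy–Schwarz inequality, $\epsilon_k\le s_1^2+s_2$ whenever $s_1,s_2\le1$. Otherwise this bound is trivial.

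The number of new observations at stage $k+1$ has mean $\lambda_k$ and is independent of the past. Summing geometric series,

$$E_PN=\lambda_0+\sum_{k\ge0}\lambda_k\epsilon_k\le C\{\beta+\beta^2\tilde\omega+(\beta^4\tilde v)^{1/3}\}. \tag{A.7}$$

*Centering.* Let $n_0=\lceil\beta\rceil$, $\xi=R-\hat R_0$ and $\bar\xi=\int\xi\,d\pi_\beta$. Given the pilot, the modified problem has

$$4\tilde O(\theta,\theta')=O(\theta,\theta')+(\xi(\theta)-\bar\xi)(\xi(\theta')-\bar\xi).$$

Let $\tau=\|\xi^2\|$, computed under $\pi_\beta$. Then $\|(\xi-\bar\xi)^2\|\le4\tau$, so $\tilde\omega\le\omega+\tau$ and $\tilde v\le v+\tau$.

Hoeffding's inequality gives $Ee^{n_0\xi(\theta)^2}\le3$ for each $\theta$. By (3.1), $\tau\le n_0^{-1}\int e^{n_0\xi^2}d\pi_\beta$. Hence $E\tau\le3/\beta$. Apply (A.7) at level $2\beta$ and average over the pilot. Both $\beta^2E\tau$ and $E(\beta^4\tau)^{1/3}$ are $O(\beta)$, which proves (3.2).

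The remaining bounds follow from $\omega\le v\le2$ and $(\beta^4v)^{1/3}\le\beta+\beta^2v$. Q.E.D.

### A.2 Proof of Theorem 3.2

We may assume $E_PN<\infty$.

(i) Let $h$ be bounded, with $E_Ph=0$ and $E_Ph^2=1$. Put $dP_\epsilon=(1+\epsilon h)\,dP$. Wald's identity and data processing give

$$E_PN\cdot\mathrm{KL}(P\,\|\,P_\epsilon)\ge\mathrm{KL}(\pi_\beta^P\,\|\,\pi_\beta^{P_\epsilon}).$$

Divide by $\epsilon^2/2$ and let $\epsilon\to0$. This yields $E_PN\ge\beta^2\operatorname{Var}_{\pi_\beta}\big(E_P[h(W)\rho(W,\theta)]\big)$. The supremum of the variance over $h$ is $\sigma^2$.

(ii) We use the following result of Mossel, Oleszkiewicz and Sen (2013). On any product probability space, let $T$ keep each coordinate independently with probability $\varepsilon$ and resample it otherwise. If $q<p<1$ and $\varepsilon\le(1-p)/(1-q)$, then $\|Tg\|_{L^q}\ge\|g\|_{L^p}$ for nonnegative $g$. Take $p=1/2$, $q=-2$ and $\varepsilon=1/6$. For $0\le g\le1$ this gives

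$$\{E(Tg)^{-2}\}^{1/2}\le(Eg)^{-2}. \tag{A.8}$$

Let $\theta_0$ be the atom, and define

$$h_\theta=\rho(\cdot,\theta)-\rho(\cdot,\theta_0)-R(\theta)+R(\theta_0),\qquad O_0(\theta,\theta')=E_P[h_\theta h_{\theta'}],\qquad\omega_0=\|O_0(\theta,\theta')\|.$$

The kernel $O$ is obtained from $O_0$ by centering in each argument under $\pi_\beta$. Hence $\omega\le4\omega_0$, and we may assume $\omega_0>0$.

Let $n=\lfloor2E_PN/a\rfloor+1$ and

$$g(W_1,\dots,W_n)=\Pr\{N\le n,\ \hat\theta=\theta_0\mid W_1,\dots,W_n\}.$$

By exactness and Markov's inequality, $E_Pg\ge a/2$.

For $|\gamma|\le1/2$, let $E_{\gamma,\theta'}$ denote expectation for i.i.d. sampling from $(1-\gamma h_{\theta'})\,dP$. Exactness at the distribution with parameters $(\gamma/6,\theta')$ gives

$$E_{\gamma,\theta'}Tg=E_{\gamma/6,\theta'}\,g\le\left[\int e^{\beta\gamma O_0(\theta,\theta')/6}\,\pi_\beta(d\theta)\right]^{-1}.$$

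Take reciprocals, apply Jensen's inequality, and integrate $\theta'$ against $\pi_\beta$. With $M=\int\prod_{i\le n}\{1-\gamma h_{\theta'}(W_i)\}\,\pi_\beta(d\theta')$, the Cauchy–Schwarz inequality and (A.8) give

$$Ee^{\beta\gamma O_0/6}\le E_P[M/Tg]\le4a^{-2}(E_PM^2)^{1/2}.$$

Also $E_PM^2=E(1+\gamma^2O_0)^n\le Ee^{n\gamma^2|O_0|}$.

Choose $|\gamma|=\min\{1/2,(n\omega_0)^{-1/2}\}$, so that $E_PM^2\le2$. Adding the bounds for the two signs of $\gamma$ gives

$$Ee^{\beta|\gamma||O_0|/6}\le2^A,\qquad A=4+2\log_2(1/a).$$

By (3.1), $\beta|\gamma|\omega_0\le6A$. According to which term attains the minimum, either $\beta^2\omega_0\le12A\beta$ or $\beta^2\omega_0\le36A^2n$. In both cases $\beta^2\omega\le C_a(\beta+E_PN)$. Q.E.D.

### A.3 Proof of Theorem 3.3

*Upper bound.* We use a Poisson auxiliary variable of the kind found in minibatch Markov chain methods (Zhang and De Sa 2019). Put $\lambda=4\beta^2$ and $\eta=\beta/\lambda\le1/4$. From the current action $\theta$, take a fresh sample of Poisson$(\lambda)$ size and delete each point $W$ with probability $\eta\rho(W,\theta)$. Draw the next action from the law proportional to

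$$\prod_{\text{retained }i}\{1-\eta\rho(W_i,\theta')\}\,\pi(d\theta').$$

Relative to a Poisson process with intensity $\lambda P$, the retained sample has density $e^{\beta R(\theta)}\prod_i\{1-\eta\rho(W_i,\theta)\}$. The update is therefore Bayes' formula for the prior $\pi_\beta$. So $\pi_\beta$ is stationary.

For any two current actions, the laws of the retained samples have Hellinger affinity at least $\exp\{-\lambda\eta^2/(8(1-\eta))\}\ge e^{-1/24}$. Their total variation distance is thus less than $1/2$. After $k$ steps from any start, the error is at most $2^{-k}$.

Take $k=\lfloor n/(2\lambda)\rfloor$, and return an arbitrary action if more than $n$ observations are requested. That event has probability at most $e^{-cn}$ by a Poisson tail bound. The total error is at most $3e^{-cn/\beta^2}$.

*Lower bound.* Let $X$ be constant and $Y\sim\text{Bernoulli}(p)$. The oracle probability of the classifier that always predicts zero is $1/(1+e^u)$, where $p=1/2+u/(2\beta)$. A sampler with $N\le n$ selects it with probability

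$$B(p)=\sum_ja_j\binom njp^j(1-p)^{n-j},\qquad0\le a_j\le1 .$$

Suppose its error is at most $\delta$ for every $p$. The entire function $G(u)=B(p)(1+e^u)-1$ then satisfies $|G|\le C\delta$ on $[-4,4]$.

For complex $|u|\le4$ and $\beta\ge8$, we have $|p|+|1-p|\le1+11/\beta^2$. Hence $|G|\le Ce^{11n/\beta^2}$ on this disc. The function $1+e^u$ has a zero inside the upper half-disc, and $G=-1$ there.

Let $\alpha\in(0,1)$ be the harmonic measure of the diameter, seen from that zero. Subharmonicity of $\log|G|$ gives

$$1\le(C\delta)^\alpha\big(Ce^{11n/\beta^2}\big)^{1-\alpha},$$

which is the required bound. Q.E.D.

### A.4 Proof of Theorem 4.1

Let $\Phi_P(\theta)=\psi(R_P(\theta))/\int\psi(R_P)\,d\pi$ be the target density. By the quotient rule, every derivative of $\Phi_P$ of order $j\le4$, in directions that are differences of probability measures, is bounded in absolute value by $C\beta^j\Phi_P(\theta)$. This holds for all $P$ and $\theta$.

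Write $\hat P_n$ for the empirical distribution and $\delta_w$ for a point mass. Define

$$\Lambda_P=\int D^2\Phi_P[\delta_w-P,\ \delta_w-P]\,P(dw),\qquad\Gamma_n=\Phi_{\hat P_n}-\frac{\Lambda_{\hat P_n}}{2n}.$$

Then $\int\Gamma_n\,d\pi=1$ and $\Gamma_n=\{1+O(\beta^2/n)\}\Phi_{\hat P_n}$, uniformly over samples and actions.

Let $n\ge C\beta^2$. Deleting $W_i$ moves $\hat P_n$ by $-(\delta_{W_i}-\hat P_n)/(n-1)$, and these displacements average to zero. Along each such segment, $\Phi$ changes by at most a constant factor. By the product rule, the second derivative of $\Lambda$ in the direction $\delta_{W_i}-\hat P_n$ is $O(\beta^4)\Phi$. Taylor's formula gives

$$\frac1n\sum_i\Phi_{\hat P_n^{-i}}=\Phi_{\hat P_n}+\frac{\Lambda_{\hat P_n}}{2(n-1)^2}+O\Big(\frac{\beta^3}{n^3}\Big)\Phi_{\hat P_n},\qquad\frac1n\sum_i\Lambda_{\hat P_n^{-i}}=\Lambda_{\hat P_n}+O\Big(\frac{\beta^4}{n^2}\Big)\Phi_{\hat P_n}.$$

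Since $(n-1)^{-1}-(n-1)^{-2}=n^{-1}+O(n^{-3})$, the leave-one-out average of $\Gamma_{n-1}$ is at most $(1+C\beta^4/n^3)\Gamma_n$.

Take $n_0=\lceil C'\beta^2\rceil$ with $C'$ large, and set $L_n=(1-n_0^2/n^2)\Gamma_n$ for $n\ge n_0$. The scalar factor increases by at least $2n_0^2/n^3$ from $n-1$ to $n$. So the leave-one-out average $\bar L_n$ of $L_{n-1}$ satisfies $0\le\bar L_n\le L_n$.

Apply (2.2) with one new observation per stage. Lemma A.1 holds with the same proof. It gives $\Pr(N>n)=n_0^2/n^2$, and hence $EN\le3n_0$.

Finally, $E|\psi(R_{\hat P_n}(\theta))-\psi(R_P(\theta))|\to0$ uniformly in $\theta$. By Fubini's theorem the normalizing integral also converges in mean. Since $\psi$ is bounded above and away from zero, $EL_n(\theta)\to\Phi_P(\theta)$ boundedly. The output therefore has density $\Phi_P$. Q.E.D.
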